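# Peer Effects with Misspecified Peer Groups: A Short Proof of Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Rose and Yu (2021) that peer effects are identified from a random sample of individuals when both the group sizes and the sampling rate are unknown. The sampling rate is read from the largest real root of an observable polynomial, and the slope for each true group size is then a ratio of two observable means. The argument extends to unbounded group sizes. Like the original proof, it uses binomial sampling. We show by example that the zero-covariance condition from which Rose and Yu deduce binomial sampling is not enough. We also give a one-paragraph proof of their result on group uncertainty.

**Key words:** Peer effects, missing data, identification, binomial thinning

## 1. Introduction

We revisit two identification results of Rose and Yu (2021), henceforth RY. The first, which is their main theorem, concerns *missing data*. The researcher sees a sample of individuals and knows which of them share a group, but does not know how many were left out. RY show that three distinct group sizes suffice to separate endogenous from contextual effects, even though these sizes are never observed.

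Their proof compares two candidate sampling rates through a triangular nonlinear system. It excludes the two possible orderings of the rates by different arguments, one of which requires inverting a submatrix of that system. A rank argument for a second system then recovers the slopes, and a published theorem recovers the structural parameters.

We replace both systems by the generating function of the binomial distribution. Its first derivative reveals the sampling rate, and its $m$th derivative isolates the groups of true size $m$. The structural parameters follow because a nonzero quadratic cannot have three roots. No matrix is inverted and no identification theorem is quoted.

The second result concerns *group uncertainty*, where the true group is one of two nested candidates. The same fact about quadratics proves it, with no separate treatment of the cases in which one candidate has probability one.

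One hypothesis of the main theorem has to be corrected. RY assume uncorrelated sampling indicators, infer that the number sampled from a group is binomial, and base their proof on the binomial law. The inference is invalid, and Example 2 shows that the theorem is false under zero covariances alone. We therefore assume binomial sampling explicitly.

### 1.1. Related literature

Identification through group size variation is due to Lee (2007), and was developed by Bramoullé et al. (2009) and Davezies et al. (2009). The last paper covers missing individuals when group sizes are known. Part (ii) of our Lemma 1 is the three-size criterion of this literature, which we reprove. Propositions 1 and 2, and the insight that the absence of one-person groups identifies the sampling rate, are taken from RY. We know of no other proof of their results for unknown sizes or uncertain groups.

Our tools come from the literature on binomial thinning. Recovering a size distribution under a known sampling design goes back at least to Goodman (1949) and Frank (1980). The inversion weights we use appear in Kella and Löpker (2022, Theorem 12), and Hohn and Veitch (2006) invert thinning by analytic continuation, as we do for unbounded sizes.

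The closest idea to our root argument is that a distribution with a gap in its support cannot be a proper thinning of another. See Puig and Valero (2007, Section 2), who follow Thedéen (1986), and Kella and Löpker (2022, Theorem 9). Those results concern the whole thinned distribution, whereas here empty samples go unrecorded. Differentiating the generating function removes the unknown mass at zero, a device also used by Arratia et al. (2013). Our contribution is to combine these ideas into explicit formulas which prove the peer effects theorem.

## 2. Model

Groups are independent and identically distributed, so we describe one of them. It has $M\geq2$ members, with scalar characteristics $\mathbf x_{g_0}=(x_1,\dots,x_M)$ and outcomes

$$
y_i=\alpha+\frac{\beta}{M-1}\sum_{j\neq i}y_j+\frac{\delta}{M-1}\sum_{j\neq i}x_j+\gamma x_i+\epsilon_i,\qquad |\beta|<1. \tag{2.1}
$$

The dependence between the group effect $\alpha$, the size $M$ and the characteristics is unrestricted. Variables whose conditional means we take are presumed integrable.

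Put $\kappa=\gamma\beta+\delta$. Subtracting the equations of two members and solving gives

$$
y_i-y_j=\pi(M)(x_i-x_j)+\frac{M-1}{M-1+\beta}(\epsilon_i-\epsilon_j),
\qquad
\pi(m)=\gamma-\frac{\kappa}{m-1+\beta}. \tag{2.2}
$$

The function $\pi$ is bounded on $[2,\infty)$.

## 3. Misspecified Groups

The researcher works with a *specified group*, which may differ from the true one.

**Assumption 1 (Subset misspecification).** *Each specified group is contained in one true group.*

Let $s_i=1$ if member $i$ belongs to the specified group and $s_i=0$ otherwise. The specified group has size $K=\sum_i s_i$ and characteristics $\mathbf x_g=(x_i)_{i:s_i=1}$. In RY's notation, $M=n_{g_0}$ and $K=n_g$. We call a specified group *tied* if $K\geq2$ and all entries of $\mathbf x_g$ are equal.

Suppose that

$$
\mathbb E[\epsilon_i\mid\alpha,M,\mathbf x_{g_0},s_1,\dots,s_M]=0. \tag{3.1}
$$

Then (2.2) implies, for two members of a specified group,

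$$
\mathbb E[y_i-y_j\mid K,\mathbf x_g]=(x_i-x_j)\,\varphi,
\qquad
\varphi=\mathbb E[\pi(M)\mid K,\mathbf x_g]. \tag{3.2}
$$

The slope $\varphi$ is RY's reduced form parameter. It is a function of $(K,\mathbf x_g)$, and (3.2) reveals it whenever $K\geq2$ and the group is not tied.

## 4. Identification

Only groups with $K\geq1$ appear in the data, and we write $\mathbb E^*$ for expectation conditional on this event. A quantity is *identified* if it has the same value in all structures which satisfy the model and the relevant assumption and generate the same distribution of data. Our proofs use outcomes only through the reduced form slopes, so they also give identification in RY's sense of recovery from the reduced form.

We maintain Assumption 1. As in RY, we also maintain that the characteristic varies within specified groups. Precisely, for each $m$ in the support of $M$, there is positive probability that $M=m$ and $\mathbf x_g$ has two distinct entries.

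### 4.1. Missing data

Here the specified group consists of the sampled members of a true group.

**Assumption 2 (Known group size).** *The data contain $y_i$, $x_i$, a group label and $M$ for each individual with $s_i=1$, and (3.1) holds.*

**Assumption 3 (Unknown group size).** *The data contain $y_i$, $x_i$ and a group label for each individual with $s_i=1$, and (3.1) holds. For some unknown $\rho\in(0,1]$, at least one of the following is true.*

*(a) $K\mid M\sim\mathrm{Binomial}(M,\rho)$, and tied groups have probability zero.*

*(b) Given $(M,\mathbf x_{g_0})$, the $s_i$ are independent $\mathrm{Bernoulli}(\rho)$ variables.*

RY's proof rests on their equation (4.4), which says that $K$ is binomial given $(M,\mathbf x_g)$. This needs interpretation, because the length of $\mathbf x_g$ is $K$. Version (a) keeps only what that equation says once $\mathbf x_g$ is averaged out, and suits a continuous characteristic. Version (b) is RY's assumption with "independent" in place of "uncorrelated", and allows a discrete characteristic. One may also read their equation formally, holding a nonconstant value of the characteristics fixed while $K$ varies, as their proof does. Then (a) holds under the conditional distribution, and our proof applies to that distribution unchanged.

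We can now state the main theorem.

**Proposition 1.** *Suppose that $\gamma\beta+\delta\neq0$ and that $M$ takes at least three values with positive probability. Then $(\gamma,\beta,\delta)$ is identified in each of the following cases.*

1. *Assumption 2 holds (Davezies et al., 2009).*
2. *Assumption 3 holds and $M$ is bounded (Rose and Yu, 2021).*

The proof is in the Appendix. For result 2, it shows that $\tau=1-1/\rho$ is the largest real root of the polynomial

$$
P(t)=\mathbb E^*[Kt^{K-1}]. \tag{4.1}
$$

It then shows that, in the absence of ties, every $m$ in the support of $M$ satisfies

$$
\pi(m)=\frac{\mathbb E^*[w_m(K,\tau)\,\varphi]}{\mathbb E^*[w_m(K,\tau)]},
\qquad
w_m(k,t)=\binom km t^{k-m}. \tag{4.2}
$$

Here $w_m(k,t)=0$ for $k<m$, and $0^0=1$. The weight $w_m(K,\tau)$ has mean zero in groups of every true size other than $m$, so it stands in for the unobserved indicator of $M=m$. Ties require one further weight.

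**Example 1 - Recovering the slopes.** Suppose there are no ties, and observed sizes $1,2,3,4$ occur in proportions $18:16:6:1$. Then

$$
41P(t)=18+32t+18t^2+4t^3=2(t+1)(2t^2+7t+9),
$$

so $\tau=-1$ and $\rho=1/2$. With $\varphi_k=\mathbb E[\varphi\mid K=k]$, formula (4.2) gives

$$
\pi(4)=\varphi_4,\qquad \pi(3)=3\varphi_3-2\varphi_4,\qquad \pi(2)=4\varphi_2-\tfrac92\varphi_3+\tfrac32\varphi_4 .
$$

**Example 2 - Zero covariances are not enough.** Let $\gamma=1$ and $\beta=0$. Let all $x_i$ and $\epsilon_i$ be independent standard normal variables, drawn independently of group size and sampling. Set $\alpha=-\delta\sum_{j=1}^Mx_j/(M-1)$, so that (2.1) becomes

$$
y_i=\Big(1-\frac{\delta}{M-1}\Big)x_i+\epsilon_i .
$$

In the first structure, $\delta=1$, $M$ is uniform on $\{2,3,4\}$, and everyone is sampled.

In the second, $\delta=2$, and $M=2k-1$ with probability proportional to $2k/(2k-1)$ for $k=2,3,4$. Given $M=2k-1$, nobody is sampled with probability $1/(2k)$. Otherwise a uniformly random set of $k$ members is sampled. For $i\neq j$,

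$$
\mathbb E[s_i\mid M,\mathbf x_{g_0}]=\frac{2k-1}{2k}\cdot\frac{k}{2k-1}=\frac12,
\qquad
\mathbb E[s_is_j\mid M,\mathbf x_{g_0}]=\frac12\cdot\frac{k-1}{2k-2}=\frac14 .
$$

The indicators are therefore uncorrelated. (For $k=2$ this is Bernstein's classical example of pairwise independence.)

Both structures satisfy RY's assumption as printed, have three group sizes, and have $\gamma\beta+\delta\neq0$. In both, the size $K$ of an observed group is uniform on $\{2,3,4\}$, and its members satisfy $y_i=(1-1/(K-1))x_i+\epsilon_i$. The data have the same distribution, yet $\delta$ differs.

### 4.2. Group uncertainty

Here everyone is observed, and the specified group is the smaller of two candidates.

**Assumption 4 (Group uncertainty).** *There are two nested candidate groups, with observed sizes $2\leq N_1\leq N_2$. Given these sizes and the characteristics $\mathbf x_{g_2}$ of the larger candidate, the true group is the smaller one with unknown probability $\psi\in[0,1]$, and the larger one otherwise.*

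Following RY, we ask whether the structural parameters can be recovered from the reduced form

$$
\varphi'(n_1,n_2)=\psi\pi(n_1)+(1-\psi)\pi(n_2), \tag{4.3}
$$

given on the support of $(N_1,N_2)$. By (2.2), this is the regression slope when the errors have mean zero given $(M,N_1,N_2,\mathbf x_{g_2})$.

Form a bipartite graph whose left vertices are the support of $N_1$, whose right vertices are the support of $N_2$, and whose edges are the support of $(N_1,N_2)$.

**Proposition 2 (Rose and Yu, 2021).** *Let Assumption 4 hold and let $\gamma\beta+\delta\neq0$. Suppose that each side of the graph has at least three vertices, and that some connected component has at least three vertices on one side. Then (4.3) determines $(\gamma,\beta,\delta)$.*

The idea is to split the difference between two candidate slope functions into a left part and a right part. The large component forces one part to be constant, and the edges then force the other part to cancel it.

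### 4.3. Unbounded group sizes

RY use the bound on $M$ to obtain a finite system of equations. In our proof it serves only to make (4.1) a polynomial, and power series can be used instead.

**Proposition 3.** *Result 2 of Proposition 1 holds without the bound on $M$.*

This covers, for example, the shifted negative binomial size distribution in RY's empirical application.

## 5. Conclusion

Under binomial sampling, a signed weight depending on the observed group size can replace knowledge of the true size. The absence of one-person groups determines that weight, and identification then proceeds as if sizes were known.

Our formulas concern identification only. The weights alternate in sign and can be large when the sampling rate is low, so we make no claim that their sample analogues improve on RY's GMM estimator.

## References

Arratia, R., T. M. Liggett and M. J. Williamson (2013), "Scale-free and power law distributions via fixed points and convergence of (thinning and conditioning) transformations," arXiv:1306.3017.

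Bramoullé, Y., H. Djebbari and B. Fortin (2009), "Identification of peer effects through social networks," *Journal of Econometrics* 150, 41–55.

Davezies, L., X. D'Haultfoeuille and D. Fougère (2009), "Identification of peer effects using group size variation," *Econometrics Journal* 12, 397–413.

Frank, O. (1980), "Estimation of the number of vertices of different degrees in a graph," *Journal of Statistical Planning and Inference* 4, 45–50.

Goodman, L. A. (1949), "On the estimation of the number of classes in a population," *Annals of Mathematical Statistics* 20, 572–579.

Hohn, N. and D. Veitch (2006), "Inverting sampled traffic," *IEEE/ACM Transactions on Networking* 14, 68–80.

Kella, O. and A. Löpker (2022), "On binomial thinning and mixing," arXiv:2202.10296.

Lee, L.-F. (2007), "Identification and estimation of econometric models with group interactions, contextual factors and fixed effects," *Journal of Econometrics* 140, 333–374.

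Puig, P. and J. Valero (2007), "Characterization of count data distributions involving additivity and binomial subsampling," *Bernoulli* 13, 544–555.

Rose, C. and L. Yu (2021), "Peer effects with miss-specified peer groups," arXiv:2104.10365.

Thedéen, T. (1986), "The inverses of thinned point processes," Research Report 1986:1, Department of Statistics, University of Stockholm.

## Appendix

A tilde marks the quantities belonging to a second parameter value, with $|\tilde\beta|<1$.

**Lemma 1.**

*(i) If $a\pi-b\tilde\pi=c$ at three points of $[2,\infty)$, for constants $a,b,c$, then the equality holds on all of $[2,\infty)$.*

*(ii) If $\pi=\tilde\pi$ at three such points and $\kappa\neq0$, then $(\gamma,\beta,\delta)=(\tilde\gamma,\tilde\beta,\tilde\delta)$.*

**Proof.** (i) Multiply $a\pi(m)-b\tilde\pi(m)-c$ by the positive number $(m-1+\beta)(m-1+\tilde\beta)$. The result is a polynomial in $m$ of degree at most two with three roots, so it is zero.

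(ii) By (i), $\pi=\tilde\pi$ on $[2,\infty)$. Letting $m\to\infty$ gives $\gamma=\tilde\gamma$, and hence $\kappa(m-1+\tilde\beta)=\tilde\kappa(m-1+\beta)$ for all $m\geq 2$. Comparing coefficients gives $\kappa=\tilde\kappa$ and, as $\kappa\neq0$, $\beta=\tilde\beta$. Finally $\delta=\kappa-\gamma\beta=\tilde\delta$. ∎

### Proof of Proposition 1

By Lemma 1(ii), it suffices to identify $\pi(m)$ for each $m$ in the support of $M$.

For result 1, $M$ is observed. Equations (2.2) and (3.1) give $\mathbb E[y_i-y_j\mid M,K,\mathbf x_g]=(x_i-x_j)\pi(M)$ for sampled $i$ and $j$. Variation in the characteristic then identifies $\pi(m)$.

For result 2, both versions of Assumption 3 give $K\mid M\sim\mathrm{Binomial}(M,\rho)$. In particular, $M$ is bounded exactly when $K$ is, so it is bounded in every structure consistent with the data. With $\tau=1-1/\rho$, the binomial theorem gives $\mathbb E[t^K\mid M]=\rho^M(t-\tau)^M$. Differentiating $r$ times and dividing by $r!$,

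$$
\mathbb E[w_r(K,t)\mid M]=\rho^M\,w_r(M,t-\tau)\qquad\text{for all real }t. \tag{A.1}
$$

For $r\geq1$ the weight $w_r(K,t)$ vanishes at $K=0$. Hence any mean carrying this weight satisfies $\mathbb E^*=p^{-1}\mathbb E$, where $p=\mathbb P[K\geq1]>0$.

*Step 1: the sampling rate.* Taking $r=1$ in (A.1) gives

$$
P(t)=p^{-1}\,\mathbb E\big[M\rho^M(t-\tau)^{M-1}\big].
$$

Since $M\geq2$, this is zero at $t=\tau$ and positive for $t>\tau$. So $\tau$ is the largest real root of the observable polynomial $P$, and is identified.

*Step 2: the slopes.* Taking $r=m\geq2$ and $t=\tau$ in (A.1) gives

$$
\mathbb E[w_m(K,\tau)\mid M]=\rho^m\,\mathbf 1\{M=m\}. \tag{A.2}
$$

Put $c_m=p^{-1}\rho^m\,\mathbb P[M=m]$. By (A.2) and the definition of $\varphi$,

$$
\mathbb E^*[w_m(K,\tau)]=c_m,
\qquad
\mathbb E^*[w_m(K,\tau)\varphi]=p^{-1}\mathbb E[w_m(K,\tau)\pi(M)]=c_m\pi(m).
$$

If tied groups have probability zero, then $\varphi$ is known wherever the weight is nonzero. Both means are then identified, and their ratio is $\pi(m)$ for every $m$ in the support. This completes the proof when there are no ties.

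*Step 3: ties.* If tied groups have positive probability, which the data reveal, then version (b) holds. Let $\omega$ be the fraction of sampled pairs with $x_i\neq x_j$, and set $\omega=0$ if $K<2$. The product $\omega\varphi$ is known, because $\omega=0$ on tied groups.

Given $(M,\mathbf x_{g_0},K)$ with $K\geq2$, all pairs are equally likely to be sampled. The conditional mean of $\omega$ is therefore the corresponding fraction $\omega_0$ for the whole group. As $K$ is independent of $\mathbf x_{g_0}$ given $M$,

$$
\mathbb E[\omega\mid M,K]=v(M)\quad\text{on }\{K\geq2\},
\qquad\text{where } v(m)=\mathbb E[\omega_0\mid M=m].
$$

Variation in the characteristic gives $v(m)>0$ on the support. Inserting $\omega$ in Step 2 yields

$$
\mathbb E^*[w_m(K,\tau)\omega]=c_mv(m),
\qquad
\mathbb E^*[w_m(K,\tau)\omega\varphi]=p^{-1}\mathbb E[w_m(K,\tau)\omega\,\pi(M)]=c_mv(m)\pi(m).
$$

The ratio again identifies $\pi(m)$. ∎

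*Remark (several characteristics).* Under version (b), Step 3 also covers vector $x_i$. Let $\omega$ be the average over sampled pairs of $dd^\top/\|d\|^2$, where $d=x_i-x_j$ and the term is zero if $d=0$. Equation (3.2) reveals $d^\top\varphi$, and hence $\omega\varphi$. The last display identifies the vector $\pi(m)$ whenever the matrix $v(m)$ is nonsingular. Given three such sizes, the proof of Lemma 1(ii) identifies every coordinate of $\gamma$ and $\kappa$, and any nonzero coordinate of $\kappa$ identifies $\beta$.

### Proof of Proposition 2

Suppose that $(\tilde\psi,\tilde\pi)$ gives the same reduced form, and put

$$
f=\psi\pi-\tilde\psi\tilde\pi,\qquad h=(1-\psi)\pi-(1-\tilde\psi)\tilde\pi .
$$

Then $f(n_1)=-h(n_2)$ on every edge. Thus $f$ is constant on the left vertices of any component, and $h$ is constant on its right vertices. Suppose that a component has three left vertices, the other case being symmetric. By Lemma 1(i), $f$ equals a constant $c$ on $[2,\infty)$. Every right vertex of the graph lies on an edge, so $h=-c$ at all right vertices. There are at least three of these, so $h=-c$ on $[2,\infty)$ by Lemma 1(i). Hence $\pi-\tilde\pi=f+h=0$, and Lemma 1(ii) applies. ∎

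### Proof of Proposition 3

Define $\omega$ and $v$ as in Step 3 if there are ties, and set $\omega=v=1$ otherwise. Fix $m\geq2$. For $0<t<1$ each weight $w_r(k,t)$ is bounded in $k$, so the functions

$$
P(t),\qquad \mathbb E^*[w_m(K,t)\omega],\qquad \mathbb E^*[w_m(K,t)\omega\varphi]
$$

are finite and identified on $(0,1)$. Equation (A.1) does not use the bound on $M$. It shows that each of these functions equals

$$
p^{-1}\rho^r\sum_{n\geq r}\mathbb P[M=n]\,b(n)\binom nr z^{n-r},\qquad z=\rho(t-\tau),
$$

with $(r,b)=(1,1)$, $(m,v)$ and $(m,v\pi)$ respectively. Since $b$ is bounded, the series converge for $|z|<1$. They are therefore analytic in $t$ on $I=(2\tau-1,1)$, which contains both $\tau$ and $(0,1)$.

Take two structures generating the same data, labelled so that $\tilde\tau\leq\tau$. Then $I\subseteq\tilde I$. Their series agree on $(0,1)$, and hence on $I$ by the identity theorem. The first series vanishes at $\tau$, while its counterpart is positive on $(\tilde\tau,1)$. This forces $\tilde\tau=\tau$. At $t=\tau$, the other two series give

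$$
c_mv(m)=\tilde c_m\tilde v(m),\qquad c_mv(m)\pi(m)=\tilde c_m\tilde v(m)\tilde\pi(m).
$$

For $m$ in the support of the true structure, the common value in the first equation is positive, so $\pi(m)=\tilde\pi(m)$. Lemma 1(ii) completes the proof. ∎
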